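# Tight Learning Curves for Transduction with Few Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive compression bound of Derbeko, El-Yaniv and Meir controls the test error of a support vector machine by its number of support vectors. It led them to suggest minimizing this number instead of maximizing the margin. We determine how far the bound and the suggestion can be improved, for hard-margin machines in spaces of unrestricted dimension. Suppose that $N=m+u$ points are split at random into $m$ training and $u$ test points, and that their true labeling is separable with at most $s\ge2$ support vectors. We prove that the minimax expected test error is, up to absolute constants,
$$\min\left\{1,\ \frac sm\Big(1+\frac uN\ln\frac Ns\Big)\right\}.$$
We also find the worst-case learning curves of margin maximization and, for $s\ge4$, of support vector minimization. For fixed $s\ge4$ and $u\approx\sqrt m$, both have error of order $1/\sqrt m$, while the optimum is of order $1/m$. Finally, we show that in any dimension the number of labelings with at most $s$ support vectors is bounded by Cover's count for $\mathbb R^{s-1}$. The resulting prior saves one support vector in the compression bound. When $N/s\to\infty$ and $s\ln(N/s)=o(\min\{m,u\})$, the leading constant of the new bound is optimal.

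## 1. Introduction

A transductive learner receives $m$ labeled points and $u$ unlabeled points, and is judged only on the latter. A transductive support vector machine (SVM) guesses the missing labels and fits a separating hyperplane to all $N=m+u$ points. The classical way of guessing is to maximize the resulting margin (Vapnik, 1998; Joachims, 1999).

Derbeko, El-Yaniv, and Meir (2004) analyzed such machines using a prior built from the unlabeled sample. Their bound charges about $s\ln(N/s)$ for a solution with $s$ support vectors. They observed that this favors a different strategy, namely minimizing $s$. They also asked whether better priors exist, since most labeled subsets of size $s$ do not fit the remaining data, and whether the union bound behind their result can be avoided.

Later work gives reason to expect a large improvement. The logarithm is necessary for general inductive compression schemes (Floyd & Warmuth, 1995; Hanneke & Kontorovich, 2019). However, it disappears for *stable* schemes, and the inductive SVM is stable (Bousquet, Hanneke, Moran, & Zhivotovskiy, 2020; Hanneke & Kontorovich, 2021). These results do not settle the transductive problem, where a support vector may be a point whose label is never seen. Sharper transductive PAC-Bayesian inequalities (Bégin, Germain, Laviolette, & Roy, 2014) leave the choice of prior open. The minimax lower bound of Tolstikhin and Lopez-Paz (2016), which assumes $u\ge m$, gives order $s/m$ when applied to halfspaces in $\mathbb R^{s-1}$.

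In this paper we settle the problem for hard-margin machines in unrestricted dimension. Our main result, Theorem 8, gives the minimax expected error, up to constants, for all $m$ and $u$ when the target has at most $s\ge 2$ support vectors on the full sample. The logarithm survives, but it is multiplied by the test fraction $u/N$. In effect, it is paid only for support vectors that fall in the test set. Theorems 12 and 13 give the curves of the two strategies above, and show that both can be polynomially suboptimal at the same sample sizes.

We also answer the question about priors for these machines. Theorem 3 gives the exact maximum number of labelings with at most $s$ support vectors. It replaces $s$ by $s-1$ in the leading term of the compression bound. Theorem 11 shows that no argument, with or without a union bound, can improve this term further when $N/s\to\infty$ and $s\ln(N/s)=o(\min\{m,u\})$.

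Two tools drive these results. One is a weighted degree inequality for one-inclusion graphs, which charges observed and hidden support vectors differently. The other is a family of full samples on which we can control the support vectors of all $2^N$ labelings at once.

## 2. Problem Setup and Known Results

### 2.1 Problem Setup

We work in Vapnik's Setting 1. A *full sample* $x_1,\dots,x_N$ in a real Hilbert space and a *target* $\phi\in\{\pm1\}^N$ are fixed. We identify points with their indices. The training set $T$ is a uniformly random $m$-subset of $[N]$, and the test set $U$ is its complement. Here $m,u\ge1$, and we put $\rho=u/N$. The learner sees the full sample and the labels on $T$. For a labeling $y$, let $R_y(A)$ be the fraction of points of $A$ on which $y$ differs from $\phi$.

For a nonempty $A\subseteq[N]$, let $\mathsf{SVM}(y,A)$ be the affine function $f=\langle w,\cdot\rangle+b$ that minimizes $\|w\|$ subject to $y_if(x_i)\ge1$ for all $i\in A$. It is unique if the constraints are feasible and both labels occur in $A$. If only one label occurs, we take $f$ to be that constant. Call $y$ *separable* if the constraints are feasible for $A=[N]$. In this case write $f_y=\mathsf{SVM}(y,[N])$ and let $w_y$ be its weight vector, so that the margin is $1/\|w_y\|$.

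A *basis* of $y$ is a nonempty set $B$ with $\mathsf{SVM}(y,B)=f_y$. Every superset of a basis is a basis. The *number of support vectors* $s(y)$ is the smallest size of a basis, and
$$\mathcal H_s=\{y:\ y\text{ is separable and }s(y)\le s\}.$$

We recall the Karush-Kuhn-Tucker (KKT) conditions. For nonconstant $y$, a feasible $f$ equals $f_y$ if and only if there are coefficients $\beta_i$ with
$$w=\sum_i\beta_ix_i,\qquad \sum_i\beta_i=0,\qquad y_i\beta_i\ge0,\qquad \beta_i=0\ \text{ unless }\ y_if(x_i)=1. \tag{1}$$
The support of $\beta$ is then a basis. In $\mathbb R^d$, Carathéodory's theorem for cones gives $s(y)\le d+1$. If the points are affinely independent, then every labeling is separable. In that case $\beta$ is unique and every basis contains its support, so $s(y)$ is the number of nonzero coefficients.

The *learning curve* of a possibly randomized algorithm $\mathcal A$ with output $\hat y$ is
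$$\mathcal E_{\mathcal A}(m,u,s)=\sup\ \mathbf E\,R_{\hat y}(U),$$
where the supremum is over all full samples, in any dimension, and all targets $\phi\in\mathcal H_s$. The minimax curve is $\mathcal E^*=\inf_{\mathcal A}\mathcal E_{\mathcal A}$. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 2.2 Stability and the Transductive Compression Bound

We use the familiar stability of the SVM in the following form.

**Lemma 1** *Let $B$ be a basis of $y$, and let $y'\ne y$ be a separable labeling that agrees with $y$ on $B$. Then $\|w_{y'}\|>\|w_y\|$.*

**Proof** Suppose that $\|w_{y'}\|\le\|w_y\|$. If $y$ is constant, then $w_{y'}=0$, so $y'$ is the same constant. Otherwise $f_{y'}$ is feasible for the problem defining $\mathsf{SVM}(y,B)=f_y$, and uniqueness gives $f_{y'}=f_y$. In both cases $y'=y$, a contradiction. ∎

The next statement is Theorem 22 of Derbeko et al. (2004), specialized to the 0/1 loss. It rests on the inequality of Serfling (1974).

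**Theorem 2 (Derbeko, El-Yaniv, and Meir)** *Let $\mathbf p$ be a prior over labelings, possibly depending on the full sample, and let $\delta\in(0,1)$. For any target, with probability at least $1-\delta$, all $y$ satisfy*
$$R_y(U)\le R_y(T)+\sqrt{\frac Nu\cdot\frac{u+1}u\cdot\frac{\ln(1/\mathbf p(y))+\ln(1/\delta)}{2m}} .$$

Their compression bound (Corollary 25 there) spreads the prior over all $2^s\binom Ns$ labeled subsets of each size $s\le m$. This gives $\ln(1/\mathbf p(y))\le s\ln(2eN/s)+\ln m$.

## 3. The Combinatorics of Support Vectors

This section develops the tools used in Sections 4 and 5. The first two subsections serve the upper bounds, and the third serves the lower bounds.

### 3.1 A Dimension-Free Counting Theorem

Cover (1965) proved that $N$ points in general position in $\mathbb R^{s-1}$ have exactly
$$\Phi_s=2\sum_{i=0}^{s-1}\binom{N-1}{i}$$
separable labelings. All of them lie in $\mathcal H_s$. Additional dimensions never produce more.

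**Theorem 3** *For $1\le s\le N$ and any $N$ points in any Hilbert space, $|\mathcal H_s|\le\Phi_s$. Equality holds for points in general position in $\mathbb R^{s-1}$.*

**Proof** The labelings $y$ and $-y$ have the same bases and the same margin. Choose one labeling from each such pair in $\mathcal H_s$, and list them as $y^1,\dots,y^K$ in nondecreasing order of $\|w_y\|$. Let $B_k$ be a basis of $y^k$ of size exactly $s$, and define
$$g_k(z)=\prod_{i\in B_k}(1+y^k_iz_i)-(-1)^s\prod_{i\in B_k}(1-y^k_iz_i).$$
Then $g_k(y^k)=2^s$. If $j<k$, Lemma 1 shows that neither $y^j$ nor $-y^j$ agrees with $y^k$ on $B_k$, so both products vanish at $y^j$. Hence $g_1,\dots,g_K$ are linearly independent.

When the products are expanded, only multilinear monomials of degrees $s-1,s-3,\dots$ survive. By Pascal's rule,
$$K\le\binom N{s-1}+\binom N{s-3}+\dots=\sum_{i=0}^{s-1}\binom{N-1}i .$$
Since $|\mathcal H_s|=2K$, the bound follows. The case of equality is Cover's theorem. ∎

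For $2\le s\le N$, the usual estimate of binomial sums gives
$$\ln\Phi_s\le\ln2+(s-1)\ln\frac{eN}{s-1}\le \ln 2+s\ln\frac{eN}s. \tag{2}$$

**Remark 4** *By Lemma 1, the class $\mathcal H_s$ has recursive teaching dimension at most $s$. Samei, Semukhin, Yang, and Zilles (2012) used linear algebra to bound the size of any such class by $\sum_{i\le s}\binom Ni$. Our proof follows their approach. The added step uses the symmetry $y\mapsto-y$ to cancel the top degree, and this makes the count exact.*

### 3.2 A Degree Inequality with Hidden Support Vectors

When one test point is being labeled, the other $u-1$ labels are unavailable. Fix a set $W$ of $u-1$ points, let $D=[N]\setminus W$, and let $V_W$ be the set of restrictions to $D$ of the separable labelings. Two elements of $V_W$ are *neighbors* if they differ in exactly one coordinate. This is the one-inclusion graph of Haussler, Littlestone, and Warmuth (1994).

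Consider a separable $y$ with a basis $B$, and put $t=|B\cap W|$. The *tag* of $(y,B)$ is the set $B\cap W$ together with its labels under $y$. Give the tag the mass
$$\pi=2^{-(2t+1)}\binom{u-1}t^{-1}.$$
There are at most $2^t\binom{u-1}t$ tags of size $t$, so the masses of all tags sum to at most one. Give the pair $(y,B)$ the weight $\omega=2^{-|B\setminus W|}\pi$.

For each $v\in V_W$, fix a pair $(y^v,B_v)$ of largest weight among those whose labeling restricts to $v$. Denote its weight by $\omega_v$ and the mass of its tag by $\pi_v$. The weights $\omega_v$ need not sum to one, since they do not pay for the locations of the support vectors in $D$. They nevertheless control degrees as a prior would.

**Lemma 5** *Every nonempty $G\subseteq V_W$ contains an element $v$ with at most $\ln(1/\omega_v)/\ln(4/3)$ neighbors in $G$.*

**Proof** Let $I_v\subseteq D$ be the set of coordinates in which $v$ has a neighbor in $G$. Fix $A\subseteq D$, partition $G$ according to the restriction to $A$, and let $C$ be one of the parts.

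The elements $v\in C$ with $B_v\setminus W\subseteq A$ have distinct tags. Indeed, if two of them, $v$ and $v'$, had the same tag, then $y^v$ and $y^{v'}$ would agree on $B_v\cup B_{v'}$. By Lemma 1, each would have a strictly larger margin than the other. Consequently,
$$\sum_{v\in C}\pi_v\,\mathbb I\{B_v\setminus W\subseteq A\}\le1 .$$

An element $v\in C$ has $|I_v\setminus A|$ neighbors in $C$. A subgraph of the Boolean cube with $n$ vertices has average degree at most $\log_2n$ (Hart, 1976). By convexity,
$$\sum_{v\in C}2^{-|I_v\setminus A|}\ge|C|\,2^{-\log_2|C|}=1 .$$

Combine the two inequalities, sum over the parts, and average over a uniformly random subset $A$ of $D$. We obtain
$$\sum_{v\in G}\omega_v\le\sum_{v\in G}(3/4)^{|I_v|}.$$
Thus $\omega_v\le(3/4)^{|I_v|}$ for some $v$, which is the claim. ∎

Capturing a basis in a random subset is the device of Clarkson and Shor (1989). A related one underlies the stable compression bound of Bousquet et al. (2020).

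### 3.3 Full Samples with Prescribed Support Vectors

Partition $[N]$ into an *anchor* $o$, a nonempty set $Q$ of *selectors*, and a set $P$ of *ordinary points*. For a real matrix $(c_{pq})_{p\in P,q\in Q}$, write $c_p(J)=\sum_{q\in J}c_{pq}$. Call the matrix *admissible* if $c_p(J)\notin[0,1]$ for all $p\in P$ and all nonempty $J\subseteq Q$. For $J\subseteq Q$, let $y^J$ be the labeling that is positive exactly on $J\cup\{p:c_p(J)>1\}$.

A labeling $y$ with $y_o=-1$ is described by its positive selectors and its *exceptions*,
$$J(y)=\{q\in Q:y_q=+1\},\qquad F(y)=\{p\in P:y_p\ne y^{J(y)}_p\}.$$
If $y_o=+1$, put $J(y)=J(-y)$ and $F(y)=F(-y)$. The following lemma is proved in the appendix.

**Lemma 6** *For every admissible matrix there are $N$ affinely independent points in $\mathbb R^{N-1}$ such that, for all labelings $y$ and $y'$:*

*(a) $s(y)\ge1+|J(y)|+|F(y)|$, with equality if $J(y)\neq\emptyset$.*

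*(b) The margin of $y'$ is strictly larger than that of $y$ if $|J(y')|<|J(y)|$, or if $J(y')=J(y)$ and $F(y')\subsetneq F(y)$.*

**Remark 7** *Any family of sets $S_q\subseteq P$, $q\in Q$, yields an admissible matrix. Take $c_{pq}=2$ if $p\in S_q$, and $c_{pq}=-1/(2|Q|)$ otherwise. Then $y^J$ is positive exactly on $J\cup\bigcup_{q\in J}S_q$, and it has $|J|+1$ support vectors.*

## 4. Optimal Transduction Bounds

We first determine the smallest error that any algorithm can guarantee. We then determine the best bound on the deviation between training and test error.

Both lower bounds use blocks in which a single point encodes the labels of many others. Hanneke and Kontorovich (2019) use such blocks with a reconstruction rule designed for the purpose. Here the rule must be the SVM, and Lemma 6 makes this possible.

### 4.1 The Minimax Learning Curve

**Theorem 8** *Let $m,u\ge1$ and $2\le s\le N$, and put*
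$$\psi=\frac sm\Big(1+\frac uN\ln\frac Ns\Big).$$
*Then*
$$\tfrac1{600}\min\{1,\psi\}\le\mathcal E^*(m,u,s)\le10\min\{1,\psi\}.$$
*Moreover, one deterministic algorithm, which does not know $s$, satisfies for every full sample and every $\phi\in\mathcal H_s$*
$$\mathbf E\,R_{\hat y}(U)\le\frac{(s+1)\ln2+\frac{s(u-1)}N\ln\frac{2eN}s}{(m+1)\ln(4/3)}. \tag{3}$$

**Proof of the upper bound** For each set $W$ of $u-1$ points, order $V_W$ by repeatedly removing an element supplied by Lemma 5. This order depends only on $W$ and the full sample.

To label $i\in U$, take $W=U\setminus\{i\}$, so that $D=T\cup\{i\}$. One or two elements of $V_W$ agree with the training labels. Predict according to the one removed last.

Let $i$ be uniform in $U$. Then $W$ is a uniform $(u-1)$-subset of $[N]$, and given $W$, the point $i$ is uniform in $D$. Let $v$ be the restriction of $\phi$ to $D$. A mistake at $i$ requires that $v$ have a neighbor in coordinate $i$ which is removed after $v$. By Lemma 5,
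$$\Pr\{\text{mistake}\mid W\}\le\frac{\ln(1/\omega_v)}{(m+1)\ln(4/3)} .$$
Fix a basis $B$ of $\phi$ of size $s$, and let $t=|B\cap W|$. Since $\omega_v$ is at least the weight of $(\phi,B)$,
$$\ln\frac1{\omega_v}\le(s+t+1)\ln2+\ln\binom{u-1}t\le(s+1)\ln2+t\ln\frac{2e(u-1)}t ,$$
where the last term is zero for $t=0$. This term is concave in $t$, and $\mathbf Et=s(u-1)/N$. Jensen's inequality gives (3). The numerator of (3) is at most $2.74s+s\rho\ln(N/s)$, so (3) is at most $10\psi$. ∎

**Proof of the lower bound** We use random targets and the identity
$$\mathbf E\,R_{\hat y}(U)=\frac1N\sum_p\Pr\{\hat y_p\ne\phi_p\mid p\in U\}.$$
Let $k=\lceil N/(2m)\rceil$, so that $N/(2m)\le k\le N/m$. A *group* will be a set of $k$ points that always share a label. If $p$ belongs to a group $\Gamma$, then
$$\Pr\{\Gamma\subseteq U\mid p\in U\}\ge1-\frac{(k-1)m}{N-1}\ge\frac12 . \tag{4}$$

*Step 1: the term $s/m$.* This step is standard (compare Tolstikhin & Lopez-Paz, 2016). Let $n=\min\{s-1,m\}$. Place $n$ groups very close to $n$ distinct vertices of a simplex in $\mathbb R^n$, and place any remaining points close to the last vertex. Label the vertices by independent fair signs. Every resulting target lies in $\mathcal H_s$.

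When a whole group is in $U$, each of its points is misclassified with probability $1/2$. Hence
$$\mathcal E^*\ge\frac{nk}{4N}\ge\frac1{16}\min\Big\{1,\frac sm\Big\}.$$
Put $\Lambda=\ln(N/s)$. If $\rho\Lambda\le15$ or $s>m/2$, this proves the theorem.

*Step 2: the logarithmic term.* Assume that $\rho\Lambda>15$ and $s\le m/2$. Put
$$r=s-1,\qquad \ell=\lceil5/\rho\rceil\le6/\rho,\qquad d_1=\Big\lfloor\frac m{2r}\Big\rfloor,\qquad d_2=\Big\lfloor\log_2\frac u{24r}\Big\rfloor,\qquad d=\min\{d_1,d_2\}.$$
Since $u/s=\rho e^\Lambda>15e^\Lambda/\Lambda$ and $\Lambda>15$, we have $d_2\ge\log_2\big(e^\Lambda/(3.2\Lambda)\big)\ge\Lambda$.

Apply Remark 7 with $r$ disjoint blocks. Each block contains $d$ groups of ordinary points. It also contains $\ell$ selectors for every pattern $z\in\{0,1\}^d$. For each of these selectors, $S_q$ is the union of the groups of the block indicated by $z$. The groups use $rdk\le N/2$ points and the selectors use $r2^d\ell\le N/4$ points, which leaves room for the anchor. The remaining points are ordinary and belong to no $S_q$.

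Let $J$ contain one uniformly random selector from each block, chosen independently. The target is $\phi=y^J\in\mathcal H_s$.

Fix a point $p$ in the $g$th group of some block. Match the patterns of this block in $2^{d-1}$ pairs that differ only in coordinate $g$. Call a pair *ambiguous* if the group of $p$ lies in $U$ and each of the two patterns has a selector in $U$. Since $u\ge2$, we have $m/(N-1)\le1-\rho/2$. Thus, given $p\in U$, inequality (4) shows that each pair is ambiguous with probability at least
$$\frac12-2\Big(\frac m{N-1}\Big)^{\ell}\ge\frac12-2e^{-5/2}>\frac13 .$$

Now fix the split, the choices in the other blocks, and the learner's random bits. An ambiguous pair supplies two selectors that produce identical training labels and opposite labels at $p$. The learner errs at $p$ for one of them. Each selector is chosen with probability $1/(2^d\ell)$, so
$$\Pr\{\hat y_p\ne\phi_p\mid p\in U\}\ge\frac{2^{d-1}}{3\cdot2^d\ell}\ge\frac\rho{36}.$$
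Summing over the $rdk$ points in groups gives $\mathcal E^*\ge rd\rho/(72m)$.

If $d=d_2$, this is at least $s\rho\Lambda/(144m)\ge\psi/154$. Otherwise $m/(2r)<d_2\le u/(24r)$, which implies $\rho>1/2$. Since $rd_1\ge m/4$, we then get $\mathcal E^*\ge1/576$. ∎

For fixed $s$, the inductive rate $1/m$ is therefore attainable exactly when $u=O(m/\ln m)$. For $u\ge m$, the minimax curve has order $\min\{1,s\ln(eN/s)/m\}$, so the dependence on the full sample size is unavoidable.

### 4.2 The Best Compression Bound

By Theorem 3, the masses $1/\big(s(y)(s(y)+1)\Phi_{s(y)}\big)$ sum to at most one over all separable labelings. Theorem 2 gives the following bound.

**Corollary 9** *For any full sample, any target and any $\delta\in(0,1)$, with probability at least $1-\delta$, every separable $y$ satisfies, with $s=s(y)$,*
$$R_y(U)\le R_y(T)+\sqrt{\frac Nu\cdot\frac{u+1}u\cdot\frac{\ln\Phi_s+\ln\big(s(s+1)/\delta\big)}{2m}} .$$

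An exact count need not give an exact deviation, because the labelings may be strongly correlated. We show that the corollary is nevertheless attained. We use Kolmogorov's lower exponential inequality (see Ledoux & Talagrand, 1991, Lemma 8.1).

**Lemma 10 (Kolmogorov)** *For each $\gamma>0$ there are $t_0,\kappa>0$ with the following property. Let $\xi$ be a finite sum of independent centered variables, each bounded in absolute value by $a$, and let $\sigma^2>0$ be its variance. If $t\ge t_0$ and $ta\le\kappa\sigma$, then $\Pr\{\xi>t\sigma\}\ge e^{-(1+\gamma)t^2/2}$.*

**Theorem 11** *Let $m$, $u$ and $s\ge2$ vary so that $N/s\to\infty$ and $s\ln(N/s)=o(\min\{m,u\})$. Put*
$$Z=\max_{y\in\mathcal H_s}\big(R_y(U)-R_y(T)\big),\qquad \Delta=\sqrt{\frac Nu\cdot\frac{(s-1)\ln(N/s)}{2m}} .$$
*Then $\mathbf E(Z-\Delta)_+=o(\Delta)$, uniformly over full samples and targets. Moreover, there are full samples and targets for which $Z/\Delta\to1$ in probability.*

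**Proof** Put $r=s-1$ and $\Lambda=\ln(N/s)$. By (2), $\ln\Phi_s\le(1+o(1))r\Lambda$. Theorem 2 with the uniform prior on $\mathcal H_s$ gives, for $\theta>0$,
$$\Pr\{Z>\theta\Delta\}\le\exp\Big\{r\Lambda\Big(1+o(1)-\frac{u}{u+1}\,\theta^2\Big)\Big\},$$
where the $o(1)$ does not depend on $\theta$. Truncating at one and integrating over $\theta\ge1$ proves the first claim.

For the second claim, take $\phi\equiv-1$ and apply Remark 7 with $r$ blocks. Block $j$ has $M=\lfloor N/(r\Lambda)\rfloor$ selectors and a set $P_j$ of $n=\lfloor(N-1)/r\rfloor-M$ ordinary points. Thus $\ln M\sim\Lambda$ and $n\sim N/r$. For each selector $q$ of block $j$, let $S_q=\{p\in P_j:\epsilon_{pq}=1\}$, where the $\epsilon_{pq}$ are independent fair signs. Leftover points belong to no $S_q$.

Let $a_i=1/u$ for $i\in U$ and $a_i=-1/m$ for $i\in T$. Then $\mathbf Ea_i=0$ and $\mathbf Ea_i^2=1/(mu)$. For $q$ in block $j$, put $\xi_q=\sum_{p\in P_j}\epsilon_{pq}a_p$. If $J$ has one selector in each block, then $y^J\in\mathcal H_s$ and
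$$R_{y^J}(U)-R_{y^J}(T)\ge-\frac rm+\frac12\sum_j\sum_{p\in P_j}a_p+\frac12\sum_{q\in J}\xi_q .$$
Choose the best selector in each block, and average over the split and the signs. Writing $\xi^*$ for the maximum of $\xi_q$ in the first block, we get
$$\mathbf EZ\ge-\frac rm+\frac r2\,\mathbf E\xi^*. \tag{5}$$

Given the split, the $M$ variables in this block are independent, with variance $\sigma^2=\sum_{p\in P_1}a_p^2$. Put $\sigma_0^2=N/(rmu)$. The hypergeometric counts $|P_1\cap T|$ and $|P_1\cap U|$ have means tending to infinity and variances at most their means. Hence $\sigma/\sigma_0\to1$ in probability.

Fix $\gamma\in(0,1)$ and let $t=\sqrt{2(1-\gamma)\ln M}$. On splits with $\sigma\ge(1-\gamma)\sigma_0$,
$$\frac{t\max_p|a_p|}\sigma=O\left(\sqrt{\frac{r\Lambda}{\min\{m,u\}}}\right)\to0 .$$
On these splits, Lemma 10 eventually gives $\Pr\{\xi_q>t\sigma\}\ge M^{-(1-\gamma^2)}$. It follows that $\xi^*>(1-\gamma)t\sigma_0$ with probability tending to one. The negative part of $\xi^*$ is at most $|\xi_q|$ for any fixed $q$ in the block, so its expectation is at most $\sigma_0$. Since $\gamma$ is arbitrary,
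$$\mathbf E\xi^*\ge(1-o(1))\,\sigma_0\sqrt{2\Lambda}.$$

We have $\frac r2\sigma_0\sqrt{2\Lambda}=\Delta$ and $r/m=o(\Delta)$. By (5), some fixed choice of the sets $S_q$ satisfies $\mathbf EZ\ge(1-o(1))\Delta$. For that choice,
$$\mathbf E|Z-\Delta|=2\,\mathbf E(Z-\Delta)_+-\mathbf E(Z-\Delta)=o(\Delta).\qquad∎$$

In this regime, and for fixed $\delta$, the complexity term of Corollary 9 is $(1+o(1))\Delta$. No deviation bound that is uniform over $\mathcal H_s$ and depends only on $m,u,s,\delta$ can have a smaller leading term. Taking $s=2$ and $u=\lceil e^{\sqrt m}\rceil$ also shows that $\ln N$ cannot be replaced by $\ln m$.

## 5. Learning Curves for Specific Algorithms

We now compare the two strategies discussed by Derbeko et al. (2004). Both choose among the separable labelings that agree with the training labels, with no constraint on class proportions. The algorithm $\mathsf{Margin}$ maximizes the margin, and $\mathsf{Sparse}$ minimizes $s(y)$. The results hold for every rule for breaking ties.

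### 5.1 Maximizing the Margin

**Theorem 12** *For all $m,u\ge1$ and $2\le s\le N$,*
$$\mathcal E_{\mathsf{Margin}}(m,u,s)\asymp\min\Big\{1,\frac{su}N\Big\}.$$

**Proof** The upper bound is the classical leave-one-out argument (Vapnik, 1998). If a basis of $\phi$ lies in $T$, then the output is $\phi$ by Lemma 1. A fixed basis of size $s$ meets $U$ with probability at most $s\rho$.

If $N\le4s$, the lower bound follows from Theorem 8. Otherwise take $r=s-1$ selectors, and divide the ordinary points into sets $P_+$ and $P_-$ of size at least $N/4$ each. Let $v=(1,\dots,1,-(r-1))\in\mathbb Z^r$, and put
$$c_{pq}=4v_q\pm2/r\qquad\text{for }p\in P_\pm .$$
Then $c_p(Q)=\pm2$ on $P_\pm$. For a nonempty $J\ne Q$, the sum $\sum_{q\in J}v_q$ is a nonzero integer. Hence $|c_p(J)|>2$, and the sign of $c_p(J)$ does not depend on $p$. The matrix is therefore admissible, and $y^J$ is constant on $P$ for every $J\ne Q$. Use the full sample of Lemma 6 and the target $\phi=y^Q\in\mathcal H_s$, which equals $\pm1$ on $P_\pm$.

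Let $E$ be the event that $U$ meets $\{o\}\cup Q$. On $E$, flipping one such test point in $\phi$ gives a consistent labeling with $J\ne Q$. By Lemma 6(b), the output has $J(\hat y)\ne Q$, so it makes at least one mistake. It also has no exception in $U$, since removing that exception would increase the margin. Thus $\hat y$ is constant on $P\cap U$.

If $u\le2$, the expected error is at least $\Pr(E)/2\ge(1-e^{-s\rho})/2$. If $u\ge3$, put $n_\pm=|P_\pm\cap U|$. On $E$ there are at least $\min\{n_+,n_-\}\ge n_+n_-/u$ mistakes. Summing over pairs in $P_+\times P_-$ gives
$$\mathbf E\,R_{\hat y}(U)\ge\frac{\mathbf E[\mathbb I_E\,n_+n_-]}{u^2}\ge\frac{N^2}{16u^2}\cdot\frac{u(u-1)}{N(N-1)}\Big(1-e^{-s\frac{u-2}{N-2}}\Big)\ge\frac{1-e^{-s\rho/3}}{24}.\qquad∎$$

### 5.2 Minimizing the Number of Support Vectors

**Theorem 13** *For all $m,u\ge1$ and $4\le s\le N$,*
$$\mathcal E_{\mathsf{Sparse}}(m,u,s)\asymp\min\Big\{1,\frac{s\ln(eN/s)}{u\ln(N/u)}\Big\}.$$

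**Proof** The output is consistent and lies in $\mathcal H_s$. A labeling with $j$ mistakes on the full sample is consistent with probability at most $\rho^j$. Hence the output makes more than $t$ mistakes with probability at most $\min\{1,\Phi_s\rho^t\}$. By integration, its expected number of mistakes is at most $(1+\ln\Phi_s)/\ln(1/\rho)$. The upper bound follows from (2).

If $\rho\ge1/16$, then $u\ln(N/u)\ge um/N\ge m/16$, and the lower bound follows from Theorem 8. Assume that $\rho<1/16$, and put
$$r=\min\{\lfloor s/2\rfloor-1,\ u\},\qquad k=\max\Big\{1,\Big\lfloor\frac{\ln(N/r)}{2\ln(1/\rho)}\Big\rfloor\Big\},\qquad M=\Big\lfloor\frac N{2rk}\Big\rfloor .$$
Then $r\ge\min\{s,u\}/5$. Also $k\le u$, because $\ln N/\ln(1/\rho)\le1+\ln u\le u$.

Apply Remark 7 with one selector $q_0$ having $S_{q_0}=\emptyset$, and with $r$ blocks. Each block contains two *marked* ordinary points and $M$ disjoint *traps*. A trap consists of a selector $q$ and $k-1$ ordinary points. The set $S_q$ consists of these $k-1$ points and the two marked points of the block. Including the anchor, this uses at most $2+2r+N/2\le N$ points. The rest are ordinary and belong to no $S_q$.

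The target is positive exactly on $q_0$ and the marked points. By Lemma 6(a), $s(\phi)=2+2r\le s$.

Fix a block, and condition on the event that $o$, $q_0$ and its two marked points lie in $T$. This event has probability at least $1-4\rho\ge3/4$. Every consistent labeling now has $y_o=-1$ and $q_0\in J(y)$, so $s(y)=1+|J(y)|+|F(y)|$. This expression is minimized separately in each block.

Our block contributes at least one, because its marked points are positive. It contributes exactly one if and only if it has one positive selector and no exception. In that case a whole trap is labeled positive, which is consistent exactly when the trap lies in $U$. Therefore, if some trap of the block lies in $U$, every minimizer makes $k$ mistakes in the block.

Let $Y$ be the number of traps of the block that lie in $U$, and let $\mu$ be its conditional mean. If $k=1$, then $\mu\ge M\rho\ge u/(4r)\ge1/4$. If $k\ge2$, then $N/r\ge\rho^{-2k}$, and so $M\ge\rho^{-2k}/(4k)$. Using $u(u-1)\cdots(u-k+1)\ge(u/e)^k$, we get
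$$\mu\ge M\Big(\frac\rho e\Big)^k\ge\frac{(16/e)^k}{4k}\ge\frac14 .$$
The events that two disjoint traps lie in $U$ are negatively correlated, so $\mathbf EY^2\le\mu+\mu^2$. By the Cauchy-Schwarz inequality, $\Pr\{Y>0\}\ge\mu/(1+\mu)\ge1/5$. Removing the conditioning and summing over the blocks gives
$$\mathbf E\,R_{\hat y}(U)\ge\frac3{20}\cdot\frac{rk}u. \tag{6}$$

If $s\ge u$, this is at least $3/100$. If $s<u$, then $r\ge s/5$ and
$$k\ge\frac{\ln(N/r)}{4\ln(N/u)}\ge\frac{\ln(eN/s)}{8\ln(N/u)},$$
which completes the proof. ∎

The table compares the orders of the three curves for fixed $s\ge4$. In the range $u\le m$, $\mathsf{Margin}$ has optimal order only when $u=O(1)$, and $\mathsf{Sparse}$ only when $u=\Omega(m)$.

| | $u=1$ | $u=\lceil\sqrt m\rceil$ | $u=m$ |
|---|---|---|---|
| $\mathsf{Margin}$ | $1/m$ | $1/\sqrt m$ | $1$ |
| $\mathsf{Sparse}$ | $1$ | $1/\sqrt m$ | $(\ln m)/m$ |
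| Minimax | $1/m$ | $1/m$ | $(\ln m)/m$ |

**Remark 14** *Theorem 18 and Corollary 23 of Derbeko et al. (2004) cannot hold as stated for $u=1$. With the uniform prior on $\mathcal H_4$ and $\delta=0.1$, they would bound the test error of every consistent labeling in $\mathcal H_4$ by $O((\ln m)/m)$. By (6), however, $\mathsf{Sparse}$ has test error one with probability at least $0.15$. Their proof applies the inequality $D(\nu\|\mu)\ge(\nu-\mu)^2/(2\mu)$ for the binary relative entropy also when $\nu>\mu$, where it can fail. Their Theorem 22, which is the only result of theirs used here, is unaffected.*

## 6. Concluding Remarks

We determined what a bound on the number of support vectors guarantees in hard-margin transduction. For uniform deviations, in the regime of Theorem 11, the leading term of the compression bound can be improved by exactly one support vector. For prediction of a separable target the gain can be much larger, since only hidden support vectors cost a logarithm. Neither margin maximization nor support vector minimization attains the optimal curve for all test set sizes.

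Several questions remain open.

1. The algorithm of Theorem 8 orders sets that may be exponentially large. Can the same curve be attained in time polynomial in $N$ and $s$?

2. Theorem 8 concerns expected error. What is the optimal dependence on the confidence parameter when $u=o(m)$?

3. Our constructions use dimension $N-1$ and a large ratio of radius to margin. How do the three curves change when either quantity is also restricted? In particular, Theorem 12 does not limit guarantees that are stated in terms of the margin.

4. Are there equally tight results for soft-margin machines that penalize training and test points differently?

## Appendix A. Proof of Lemma 6

Put $x_o=0$ and $\eta=1/(2|Q|)$. Let the selectors be unit vectors in $\mathbb R^{|Q|}$ with pairwise inner products $-\eta$. Their Gram matrix is positive definite, so they exist and are linearly independent. For $p\in P$, let $z_p$ be the vector in their span with $\langle z_p,x_q\rangle=c_{pq}$ for all $q$. Put
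$$x_p=z_p+Le_p,$$
where the $e_p$ are orthonormal and orthogonal to the selectors. These $N$ points are affinely independent. All asymptotic statements below refer to $L\to\infty$. There are finitely many labelings, so one sufficiently large $L$ serves for all of them.

For nonempty $J\subseteq Q$, define
$$\alpha_J=\frac2{1-(|J|-1)\eta}\ge2,\qquad w^J=\alpha_J\sum_{q\in J}x_q,\qquad f^J=\langle w^J,\cdot\rangle-1 .$$
The function $f^J$ equals $-1$ at the anchor, equals $1$ on $J$, and is less than $-1$ on the other selectors. Also $f^J(x_p)=\alpha_Jc_p(J)-1$, so admissibility gives $y^J_pf^J(x_p)>1$ for all $p\in P$. Put $w^\emptyset=0$ and $f^\emptyset\equiv-1$. Since $\|w^J\|^2=2\alpha_J|J|$ for nonempty $J$, the norm of $w^J$ increases strictly with $|J|$.

By symmetry, it suffices to consider $y$ with $y_o=-1$. Write $J=J(y)$ and $F=F(y)$, and let $d_p=-y^J_p-f^J(x_p)$. This number is nonzero and depends only on $J$ and $p$. For $p\in F$ it has the sign of $y_p$. We prove (a) together with
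$$\|w_y\|^2=\|w^J\|^2+L^{-2}\sum_{p\in F}d_p^2+o(L^{-2}), \tag{7}$$
which implies (b).

*Case 1: $J\ne\emptyset$.* We look for a vector
$$w=\sum_{q\in J}\beta_qx_q+L^{-2}\sum_{p\in F}\gamma_px_p$$
such that $f=\langle w,\cdot\rangle-1$ equals $y_i$ at every $i\in J\cup F$. The equations are
$$\sum_{q'\in J}\beta_{q'}\langle x_{q'},x_q\rangle+L^{-2}\sum_{p\in F}\gamma_pc_{pq}=2\qquad(q\in J),$$
$$\sum_{q\in J}\beta_qc_{pq}+\gamma_p+L^{-2}\sum_{p'\in F}\gamma_{p'}\langle z_{p'},z_p\rangle=y_p+1\qquad(p\in F).$$
Without the terms in $L^{-2}$, the system is block triangular and nonsingular, with solution $\beta_q=\alpha_J$ and $\gamma_p=d_p$. For large $L$ it therefore has a solution within $O(L^{-2})$ of this one. In particular,
$$w=w^J+\zeta+L^{-1}\sum_{p\in F}\gamma_pe_p, \tag{8}$$
where $\zeta$ lies in the span of the selectors and $\|\zeta\|=O(L^{-2})$.

At points outside $\{o\}\cup J\cup F$ we have $f=f^J+O(L^{-2})$, so their constraints hold strictly. Put $\beta_p=L^{-2}\gamma_p$ for $p\in F$, and $\beta_o=-\sum_{i\in J\cup F}\beta_i$. For large $L$, we have $y_i\beta_i>0$ throughout $\{o\}\cup J\cup F$. The conditions (1) hold, so $f=f_y$ and $s(y)=1+|J|+|F|$.

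For $q\in J$, both $w$ and $w^J$ have inner product $2$ with $x_q$. Hence $\zeta$ is orthogonal to $w^J$. The three terms of (8) are thus mutually orthogonal, and (7) follows.

*Case 2: $J=\emptyset$.* Here $F$ is the set of positive points and $d_p=2$. If $F$ is empty, both claims are immediate. Otherwise the function $\frac2L\sum_{p\in F}\langle e_p,\cdot\rangle-1$ is feasible, so $\|w_y\|^2\le4|F|/L^2$.

It follows that $\langle w_y,z_p\rangle=O(1/L)$. The offset of $f_y$ is $f_y(x_o)\le-1$. The constraint at $p\in F$ therefore forces
$$L\langle w_y,e_p\rangle\ge2-O(1/L).$$
This gives the lower estimate in (7). It also shows that $\beta_p>0$ in (1) for every $p\in F$. Since the coefficients sum to zero, some negative point has a nonzero coefficient as well. Hence $s(y)\ge1+|F|$. ∎
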